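# A Linear Proof of the Invariance of Generalized Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Welling's invariance theorem states that three operations on region graphs ("split", "merge" and "death") preserve the free energy and the fixed points of generalized belief propagation (GBP). We give a short, self-contained proof that treats the three operations together. Fixed points are recognized by the constancy of a linear form, and one counting identity shows that the operations preserve this form. The original restrictions on copies and zero counting numbers are not needed. One correction is needed, however: a death may discard a consistency constraint, and a small example shows that the fixed point claim is then false. We determine exactly which deaths must be excluded.

## 1 INTRODUCTION

GBP approximates the marginals of a graphical model by passing messages on a region graph [Yedidia et al., 2002]. Different graphs can define the same approximation, and knowing this narrows the search for good regions. The basic result is in Section 3 of [Welling, 2004]. Its three propositions say that split, merge and death preserve the free energy. Its corollary says that a sequence of these operations preserves the fixed points, provided the first and last graphs have no copies and no zero counting numbers.

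That proof follows the counting numbers through each operation separately. It then invokes the theorem of [Yedidia et al., 2002] that identifies fixed points with constrained stationary points of the free energy. Whether the constraints survive the operations is not checked. Later, [Welling et al., 2005] pointed out that a region with several parents enforces a constraint, and allowed only regions with one parent to be dropped.

Here we ask: *is there one quantity that carries both the free energy and the fixed points through all three operations?* We find one by freezing the beliefs inside the logarithm of the free energy, which leaves a linear form. The resulting proof (Sections 2 and 3) uses no derivatives and no outside theorem.

We obtain the three propositions in full. We obtain the corollary, without its two hypotheses, for all splits, all merges and all deaths that lose no constraint. For the remaining deaths the corollary as printed is false, even under its hypotheses. Section 4 shows this and is not needed for the proof.

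## 2 REGION GRAPHS AND THEIR FIXED POINTS

Consider a finite factor graph whose variables take finitely many values. Factors $\psi_a$, messages and beliefs are positive, so that the logarithms and quotients below are defined.

A *region* $r$ is a set of variable and factor nodes that includes the arguments of each of its factors. We write $x_r$ for its variables and $\psi_r$ for the product of its factors. A *region graph* $G$ is a finite directed acyclic graph with a region at each vertex, such that $s\subseteq p$ for every edge $p\to s$. Vertices carrying the same region are *copies*, and vertices without parents are *outer*. We write $s\le r$ if $s$ is $r$ or a descendant of $r$. The *counting numbers* are the unique solution of the triangular system

$$\sum_{r\ge t}c_r=1\qquad\text{for all }t\in G. \tag{1}$$

One usually also requires that the regions containing any given node be connected (C1) and have total counting number 1 (C2). Our proof uses neither condition.

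Let $L(G)$ be the set of *consistent* families $q=(q_r)$ of positive distributions: $q_s$ is the marginal of $q_p$ for every edge $p\to s$, and hence whenever $s\le p$. GBP keeps a message $m_{ps}(x_s)$ on every edge and forms the beliefs

$$b_r\;\propto\;\psi_r\prod_{p\to s:\ s\le r,\ p\not\le r}m_{ps}. \tag{2}$$

An update multiplies $m_{ps}$ by the ratio of the marginal of $b_p$ to $b_s$. The messages are therefore fixed exactly when $b\in L(G)$. Since different graphs have different edges, we compare fixed points through their beliefs, and let $\mathrm{Fix}(G)$ be the set of $b\in L(G)$ of the form (2).

For $q,b\in L(G)$ define

$$\Phi_G(q,b)=\sum_{r\in G}c_r\,\mathbb E_{q_r}\log\frac{b_r}{\psi_r}. \tag{3}$$

This is linear in $q$, and the *free energy* is $\mathcal F_G(b)=\Phi_G(b,b)$. The next proposition is a linear version of the correspondence of [Yedidia et al., 2002]. The change of variables and the cancellation of edges in its proof follow [Peltre, 2019].

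**Proposition 1: Fixed Point Test**
*A family $b\in L(G)$ belongs to $\mathrm{Fix}(G)$ if and only if $\Phi_G(\cdot,b)$ is constant on $L(G)$.*

**Proof:** Working upward from the leaves, define functions $u_s(x_s)$ by $\log(b_r/\psi_r)=\sum_{s\le r}u_s$. The consistency of $q$ and Eq. 1 give

$$\Phi_G(q,b)=\sum_r c_r\sum_{s\le r}\mathbb E_{q_s}u_s=\sum_s\mathbb E_{q_s}u_s .$$

The set $L(G)$ is a nonempty open subset of the affine space defined by the normalization and consistency equations. A linear form is constant on it exactly when it is a combination of the forms in these equations, namely $\sum_{x_s}q_s(x_s)$ and $q_s(x_s)-\sum_{x_p\setminus x_s}q_p(x_p)$. With coefficients $\kappa_s$ and $\lambda_{ps}(x_s)$, this says that

$$u_s=\kappa_s+\sum_{p\to s}\lambda_{ps}-\sum_{s\to t}\lambda_{st}\qquad\text{for all }s .$$

Now sum over $s\le r$, which is an invertible (unitriangular) operation, both on functions and on constants. Edges within $\{s:s\le r\}$ cancel, and no edge leaves this set. The condition is thus equivalent to

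$$\log\frac{b_r}{\psi_r}=\text{const}_r+\sum_{p\to s:\ s\le r,\ p\not\le r}\lambda_{ps}\qquad\text{for all }r,$$

which is Eq. 2 with $m=e^{\lambda}$. □

## 3 INVARIANCE UNDER THE THREE OPERATIONS

Each operation of [Welling, 2004] removes one vertex $d$ from $G$ and produces a graph $G'$, with counting numbers $c'$. We call the other vertices of $G$ *survivors*.

**Split:** *The vertex $d$ is outer, $d=A\cup B$ for regions $A$ and $B$, and every child of $d$ is contained in $A$ or in $B$. Replace $d$ by new vertices $A$, $B$ and $S=A\cap B$, with edges $A\to S\leftarrow B$. Draw an edge from $S$ to every descendant of $d$ contained in $S$. Every other child of $d$ receives an edge from the one of $A,B$ that contains it.*

In the original notation, $A$, $B$ and $S$ are $r_{\alpha_1\cup\beta}$, $r_{\alpha_2\cup\beta}$ and $r_\beta$.

**Merge:** *The vertex $d$ has a child $e$ that is a copy of it, and all other descendants of $d$ are descendants of $e$. Contract the edge $d\to e$, and call the resulting vertex $e$.*

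**Death:** *The vertex $d$ has $c_d=0$. Delete it, and draw an edge from each of its parents to each of its children.*

**Definition:** *A real function $f$ on the vertices of $G$ and $G'$ is "additive" if $f(d)=f(A)+f(B)-f(S)$ in a split, or $f(d)=f(e)$ in a merge. In a death every function is additive.*

**Proposition 2: Counting**
*Every additive $f$ satisfies*

$$\sum_{r\in G}c_rf(r)=\sum_{r\in G'}c'_rf(r). \tag{4}$$

**Proof:** Define weights $w$ on $G'$ by keeping the old counting numbers, with two changes. In a split, where $c_d=1$, give $A,B,S$ the weights $1,1,-1$. In a merge, give $e$ the weight $c_d+c_e$. Eq. 4 plainly holds with $w$ in place of $c'$, so it suffices to show that $w$ solves Eq. 1 in $G'$.

At $A$, $B$ and $S$ this is immediate. For a survivor $t$, let $f(r)$ be the indicator of $r\ge t$. This is unambiguous because the order among survivors does not change: a split affects no path between them, a death bypasses $d$, and a merge gives $e$ no new descendant.

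The function $f$ is additive. For a merge this is the hypothesis. For a split, all four values vanish unless $t<d$, in which case $(f(A),f(B),f(S))$ is $(1,1,1)$ if $t\subseteq S$, and is $(1,0,0)$ or $(0,1,0)$ otherwise. Hence $\sum_{r\ge t}w_r=\sum_{r\ge t}c_r=1$. □

Every $q\in L(G)$ induces a family $q'\in L(G')$: the survivors keep their distributions, and in a split $A,B,S$ receive the marginals $q_A,q_B,q_S$ of $q_d$.

**Definition:** *In a split, $b\in L(G)$ is "factorized" if $b_d=b_Ab_B/b_S$. In a merge or death every $b\in L(G)$ counts as factorized. A death is "safe" if, in every member of $L(G')$, the former parents of $d$ have the same marginal on $x_d$.*

As in [Welling, 2004], the free energies before and after a split are compared on factorized beliefs.

**Theorem: Invariance**
*(i) Every split, merge and death satisfies $\mathcal F_G(b)=\mathcal F_{G'}(b')$ for all factorized $b$, and every fixed point is factorized.*
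*(ii) For every split, merge and safe death, $b\mapsto b'$ is a bijection from $\mathrm{Fix}(G)$ onto $\mathrm{Fix}(G')$.*

**Proof:** (i) Let $q,b\in L(G)$, with $b$ factorized. The function $f(r)=\mathbb E_{q_r}\log(b_r/\psi_r)$ is additive. Indeed, in a merge $d$ and $e$ carry the same factors and distributions, and in a split $b_d=b_Ab_B/b_S$ and $\psi_d=\psi_A\psi_B/\psi_S$. By Proposition 2,

$$\Phi_G(q,b)=\Phi_{G'}(q',b'). \tag{5}$$

Taking $q=b$ equates the free energies. In a split, every factor and message in Eq. 2 for $b_d$ is a function of $x_A$ or of $x_B$, because no message enters the outer vertex $d$ itself. At a fixed point $x_A$ and $x_B$ are therefore independent given $x_S$, so $b$ is factorized.

(ii) Every $h\in L(G')$ equals $b'$ for exactly one factorized $b\in L(G)$. Only $b_d$ has to be chosen, and in each case the choice is forced and consistent:

- In a split, $b_d=h_Ah_B/h_S$. This has marginals $h_A$ and $h_B$, and every child of $d$ lies below $A$ or $B$ in $G'$.
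- In a merge, $b_d=h_e$. Every edge at $d$ other than $d\to e$ has become an edge at $e$.
- In a safe death, $b_d$ is the common marginal of the parents of $d$. There is a parent since $c_d\ne1$, and in $G'$ it points to all children of $d$.

In particular $q\mapsto q'$ maps $L(G)$ onto $L(G')$. For factorized $b$, Eq. 5 then shows that $\Phi_G(\cdot,b)$ is constant if and only if $\Phi_{G'}(\cdot,b')$ is. Since all fixed points of $G$ are factorized, Proposition 1 completes the proof. □

Composing the bijections gives the following.

**Corollary: Sequences of Operations**
*If $G_2$ arises from $G_1$ by splits, merges and safe deaths, then their GBP fixed points correspond one-to-one, with equal free energies and equal beliefs on the surviving regions. Copies and zero counting numbers are allowed at every stage, including $G_1$ and $G_2$.*

The side claims of [Welling, 2004] are also quickly settled. Since $L(G)$ and $\Phi_G$ depend on the edges only through $\le$, linking a region to a descendant ("link-birth") changes nothing. Condition C2 is preserved by Eq. 4, applied to the indicator of containing a given node. Condition C1 is preserved by a merge, which contracts an edge, and by a split, which replaces $d$ by a connected set that still reaches its children. A death preserves C1 when the ancestors of $d$ are connected, since paths through $d$ can be rerouted through them.

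## 4 WHICH DEATHS ARE SAFE

We first show that excluding copies and zero counting numbers from $G_1$ and $G_2$ cannot take the place of safety.

**Example:** Take variables $x_0,\dots,x_8\in\{\pm1\}$, put $y=x_1x_2$, and name each region by the indices of its variables. Let $G_1$ be the following graph.

| Region | Factor | Children | $c$ |
|---|---|---|---|
| 012345 | $(2+y)(2+x_0y)$ | 123, 124 | $1$ |
| 12346 | $2+x_6y$ | 123, 124 | $1$ |
| 17 | none | 1 | $1$ |
| 28 | none | 2 | $1$ |
| 123 and 124 | none | 12 | $-1$ each |
| 12 | none | 1, 2 | $1$ |
| 1 and 2 | none | none | $-1$ each |

Split 012345 into 12345 and 012, with the factor going to 012. Merge the new separator with the old region 12. The merged region has counting number $-1+1=0$, so remove it by a death. The resulting graph $G_2$ has five outer regions with $c=1$ and the inner regions 123, 124, 1 and 2 with $c=-1$.

Neither $G_1$ nor $G_2$ has copies or zero counting numbers. In both, the regions containing any given node consist of one vertex and its ancestors, so C1 and C2 hold.

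In $G_1$ no message depends on $x_0$ or $x_6$. By Eq. 2, each of these variables has conditional mean $y/2$ given the rest of its region. At a fixed point both regions agree with 123 on the distribution of $y$. Hence *every fixed point of $G_1$ has $\mathbb E x_0=\mathbb E x_6$.*

In $G_2$, set all messages to 1. All inner beliefs are uniform, and so are the marginals of the outer beliefs on their children. (The children of 012 are now just 1 and 2.) This is therefore a fixed point, and it has $\mathbb E x_0=1/4$ and $\mathbb E x_6=0$. So the fixed points of the two graphs differ even in their single-variable marginals.

The next proposition shows that safety can be read off the graph, and that every unsafe death changes the fixed points for suitable factors. We assume that each variable has at least two states, and that $d$ contains a variable, since otherwise its death is trivially safe.

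**Proposition 3: Safe Deaths**
*For a death of $d$ the following are equivalent.*

*(a) The parents of $d$ lie in one connected component of the subgraph of $G'$ formed by the regions that contain all variables of $d$.*

*(b) The death is safe.*

*(c) Whatever further factors are attached to the outer regions, $b\mapsto b'$ maps $\mathrm{Fix}(G)$ onto $\mathrm{Fix}(G')$.*

**Proof:** Adjacent regions of the subgraph in (a) have the same marginal on $x_d$, so (a) implies (b). Safety does not depend on the factors, so (b) implies (c) by the theorem.

Suppose (a) fails, and let $K$ be a component containing some but not all of the parents. Put $g=\prod_i g_i(x_i)$, where $i$ runs over the variables of $d$ and each $g_i$ is nonzero, sums to zero and satisfies $|g_i|<1$. Let $h_r\propto1+g$ for $r\in K$, and let $h_r$ be uniform otherwise. Summing out any variable of $d$ annihilates $g$, so $h\in L(G')$. The parents of $d$ disagree on $x_d$, so $h$ is not induced by any member of $L(G)$.

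For each $r\in G'$, attach the factor $(h_r/\psi_r)^{c_r}$, computed from the original $\psi_r$, to one outer region $o\ge r$. As $c_o=1$, it cancels the original term of $r$ in Eq. 3. Then $\Phi_{G'}(\cdot,h)=0$, so $h$ is a fixed point by Proposition 1, and (c) fails. □

In particular, a death is safe whenever the ancestors of $d$ are connected, for instance when $d$ has one parent. This is enough to recover, with no proviso, the application to exact inference in [Welling, 2004].

**Corollary: Exactness**
*Start from a single region containing all variables and factors. In any sequence of operations every death is safe. Hence GBP on the final graph has unique fixed point beliefs, and they are the exact marginals.*

**Proof:** We claim that every nonempty set of vertices closed under taking ancestors has total counting number at least 1. This holds initially. Given such a set $U'$ in $G'$, form $U$ in $G$ by keeping its survivors, and adding $d$ if $U'$ contains a new vertex or a descendant of $d$. Then $U$ is nonempty and closed under taking ancestors. By the weights found in Proposition 2, the totals of $U$ and $U'$ agree, except that in a split the new vertices may contribute 2 in place of $c_d=1$. This proves the claim.

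If $c_d=0$, the ancestors of $d$ have total 1. Each of their connected components is closed under taking ancestors, so there is only one component, and the death is safe. Finally, the only fixed point of the initial graph is the true distribution, and $b\mapsto b'$ only takes marginals. □

## 5 DISCUSSION

The simplification comes from separating the two roles that the beliefs play in the free energy. Eq. 5 gives the invariance of the free energy when $q=b$, and the invariance of the fixed points when $q$ varies. Stationary points never have to be transported through the nonlinear substitution $b_d=b_Ab_B/b_S$, and the three counting arguments become the single Eq. 4.

Several ingredients are due to others. The operations, and the use of conditional independence in a split, come from [Welling, 2004]. The content of Proposition 1 is known, since $\Phi_G(\cdot,b)$ is the differential of the free energy along $L(G)$. The closest proof is that of [Peltre, 2019], which allows zero counting numbers but assumes regions closed under intersection and passes through an interaction decomposition. Pairing with a consistent $q$ avoids both; the corresponding identity for mean energies is Eq. 10 of [Peltre, 2022]. For posets with two layers, [Sergeant-Perthuis and Boitel, 2025] prove the invariance of critical points under deformation retractions, transporting counting numbers by Galois connections. The warning that deleting a region can lose a constraint is in [Welling et al., 2005], and condition (a) is a local form of the total connectedness of [Pakzad and Anantharam, 2005]. We know of no earlier counterexample that meets the hypotheses of the original corollary.

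The operations were extended to structured region graphs in [Welling et al., 2005], with proofs deferred to a technical report that we have not consulted. The constraints there are still linear, so a similar argument may apply, but we have not pursued it.

## References

[Pakzad and Anantharam, 2005] Pakzad, P. and Anantharam, V. (2005). Estimation and marginalization using the Kikuchi approximation methods. *Neural Computation*, 17.

[Peltre, 2019] Peltre, O. (2019). A homological approach to belief propagation and Bethe approximations. In *Geometric Science of Information*, pages 218–227. arXiv:1903.06088.

[Peltre, 2022] Peltre, O. (2022). Local max-entropy and free energy principles solved by belief propagation. arXiv:2207.00841.

[Sergeant-Perthuis and Boitel, 2025] Sergeant-Perthuis, G. and Boitel, L. (2025). Minima and critical points of the Bethe free energy are invariant under deformation retractions of factor graphs. arXiv:2510.05380.

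[Welling, 2004] Welling, M. (2004). On the choice of regions for generalized belief propagation. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.4158.

[Welling et al., 2005] Welling, M., Minka, T., and Teh, Y. W. (2005). Structured region graphs: morphing EP into GBP. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*. arXiv:1207.1426.

[Yedidia et al., 2002] Yedidia, J., Freeman, W., and Weiss, Y. (2002). Constructing free energy approximations and generalized belief propagation algorithms. Technical Report TR-2002-35, MERL. Revised version in *IEEE Transactions on Information Theory*, 51(7):2282–2312, 2005.
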